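# A SHORT PROOF OF LIU'S CONVERGENCE THEOREM FOR GENERALIZED EQUILIBRIUM PROBLEMS AND ASYMPTOTICALLY STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Liu studied a cyclic iteration in Hilbert space for a monotone generalized equilibrium problem and finitely many asymptotically strict pseudo-contractions with $\sum(k_n-1)<\infty$. If a common solution exists and the parameters stay in suitable compact intervals, the iterates converge weakly to the strong limit of their projections onto the solution set. They converge strongly if one of the mappings is semi-compact or completely continuous. We give a short proof under the same hypotheses. Beyond textbook facts, the only result quoted is Fan's KKM lemma, which serves only to show that the iterates exist.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Generalized equilibrium problem, asymptotically strict pseudo-contraction, cyclic iteration, metric projection.

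## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. We work with bifunctions $F:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$,

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le 0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Given $A:C\to H$, the *generalized equilibrium problem* asks for a point $z\in C$ with

$$F(z,v)+\langle Az,v-z\rangle\ge0,\qquad\forall v\in C. \tag{1.1}$$

We write $\Omega$ for its solution set. The choices $A=0$ and $F=0$ give the equilibrium problem of Blum and Oettli [2] and the classical variational inequality, respectively.

Let $0\le s<1$. A mapping $T:C\to C$ is an *asymptotically $s$-strict pseudo-contraction* with sequence $\{k_m\}$ if $1\le k_m\to1$ and

$$\|T^mx-T^my\|^2\le k_m^2\|x-y\|^2+s\|(I-T^m)x-(I-T^m)y\|^2 \tag{1.2}$$

for all $x,y\in C$ and $m\ge1$. It is an *$s$-strict pseudo-contraction* if (1.2) holds for $m=1$ with $k_1=1$.

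Kim and Xu [6] analysed the modified Mann iteration for one mapping satisfying (1.2). For $N$ such mappings, write each $n\ge1$ as

$$n=(h(n)-1)N+i(n),\qquad h(n)\ge1,\quad 1\le i(n)\le N.$$

Qin, Cho, Kang and Shang [10] studied the weak convergence of the cyclic scheme

$$x_n=\alpha_{n-1}x_{n-1}+(1-\alpha_{n-1})T_{i(n)}^{h(n)}x_{n-1}. \tag{1.3}$$

Kumam, Petrot and Wangkeeree [7] treated such a family together with an equilibrium problem, and Takahashi and Takahashi [12] treated (1.1) together with one nonexpansive mapping. Liu [8] followed each step of (1.3) with a resolvent step for (1.1), with $A$ inverse-strongly monotone, and obtained the result restated below as Theorem 3.1.

Liu's proof is the only earlier proof of the full statement that we know. It rests on seven lemmas stated without proof, including the demiclosedness principle of [6]. We prove the auxiliary facts that we need and shorten the argument in four places.

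1. One inequality, (3.2), gives both the decrease of distances in the equilibrium step and the membership of weak cluster points in $\Omega$. Firm nonexpansiveness of the resolvent and the intermediate limit $Ay_n\to Ap$ of [8] are not needed.
2. Two triangle inequalities replace the chain (3.11)–(3.18) of [8], and they give more: $x_n-T_i^mx_n\to0$ for every $m$.
3. With all powers available, a passage to the limit in an expanded form of (1.2) shows that weak cluster points are fixed.
4. One line, (3.7), proves both that the projections converge and that the weak cluster point is unique. It replaces the Cauchy sequence argument of [8], which is also the method of [4, Proposition 4.2].

The sources of the individual ideas are given in Section 2 and Remark 1.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We write $\operatorname{Fix}T$ for the fixed point set of $T$, and $P_Sx$ for the point of a nonempty closed convex set $S$ nearest to $x$. Bounded closed convex subsets of $H$ are weakly compact and weakly sequentially compact. A lower semicontinuous convex function $C\to\mathbb R$ is weakly lower semicontinuous and has a continuous affine minorant.

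For $\alpha>0$, we call $A:C\to H$ *$\alpha$-inverse-strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$

Such a mapping is monotone and continuous. For any monotone continuous $A$, the bifunction $F(x,v)+\langle Ax,v-x\rangle$ inherits (A1)–(A4) from $F$.

We call $T:C\to C$ *semi-compact* if every bounded sequence $\{v_n\}\subset C$ with $v_n-Tv_n\to0$ has a strongly convergent subsequence. The term *completely continuous* may mean either "continuous and compact" or "sequentially weak-to-strong continuous". Our proof covers both.

The first lemma is Minty's classical device, in the form used for bifunctions (cf. [2]).

**Lemma 2.1.** *Let $G$ satisfy (A1)–(A4) and let $z\in C$. Then $G(z,v)\ge0$ for all $v\in C$ if and only if $G(v,z)\le0$ for all $v\in C$. The set of such points $z$ is closed and convex.*

*Proof.* The first condition implies the second by (A2). Assume the second, and put $z_t=tv+(1-t)z$ for $v\in C$ and $0<t<1$. Then

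$$0=G(z_t,z_t)\le tG(z_t,v)+(1-t)G(z_t,z)\le tG(z_t,v),$$

so $G(z,v)\ge0$ by (A3). By (A4), the second condition defines a closed convex set. □

Now let $T$ satisfy (1.2), and put $R_m=I-T^m$. Substituting $T^m=I-R_m$ on the left of (1.2) and expanding gives

$$(1-s)\|R_mx-R_my\|^2\le2\langle x-y,R_mx-R_my\rangle+(k_m^2-1)\|x-y\|^2. \tag{2.1}$$

For strict pseudo-contractions this reformulation goes back to Browder and Petryshyn [3]. The conclusions of the next lemma are essentially those of [6, 10]. We read all three off (2.1).

**Lemma 2.2.** *Let $T:C\to C$ be an asymptotically $s$-strict pseudo-contraction.*

(i) *The powers $T^m$ have a common Lipschitz constant $L$.*

(ii) *If $v_n\in C$, $v_n\rightharpoonup z$, and $v_n-T^mv_n\to0$ for each $m\ge1$, then $Tz=z$.*

(iii) *$\operatorname{Fix}T$ is closed and convex.*

*Proof.* (i) For $x\ne y$, the ratio $q=\|R_mx-R_my\|/\|x-y\|$ satisfies $(1-s)q^2\le2q+\sup_j(k_j^2-1)$. Hence $q$ is bounded independently of $x,y,m$.

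(ii) Put $x=z$ and $y=v_n$ in (2.1), and let $n\to\infty$ with $m$ fixed. The inner product tends to $0$, because $z-v_n\rightharpoonup0$ and $R_mz-R_mv_n\to R_mz$. With $M=\sup_n\|z-v_n\|^2$, we get

$$(1-s)\|z-T^mz\|^2\le(k_m^2-1)M,\qquad\forall m\ge1. \tag{2.2}$$

Thus $T^mz\to z$, and by continuity $Tz=\lim_mT^{m+1}z=z$.

(iii) Closedness follows from (i). Let $z=tp+(1-t)p'$ with $p,p'\in\operatorname{Fix}T$ and $t\in[0,1]$. Add (2.1) for the pairs $(z,p)$ and $(z,p')$ with weights $t$ and $1-t$. The inner products cancel, so (2.2) holds with $M=\|p-p'\|^2$. Again $Tz=z$. □

The last lemma is also known (see [2]) and is used only to define the iteration. For completeness we include the usual KKM argument. It relies on Fan's lemma [5, Lemma 1] for the weak topology:

*Let $K_v$, $v\in C$, be weakly compact subsets of $H$ such that the convex hull of every finite set $\{v_1,\dots,v_l\}\subset C$ lies in $\bigcup_jK_{v_j}$. Then $\bigcap_{v\in C}K_v\ne\emptyset$.*

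**Lemma 2.3.** *Let $F$ satisfy (A1)–(A4), let $u\in H$ and $\lambda>0$, and put $E(x,v)=\lambda F(x,v)+\langle x-u,v-x\rangle$. Exactly one $z\in C$ satisfies $E(z,v)\ge0$ for all $v\in C$.*

*Proof.* The bifunction $E$ satisfies (A1)–(A4) and $E(x,v)+E(v,x)\le-\|x-v\|^2$. This gives uniqueness. It also shows that

$$K_v=\{x\in C:E(v,x)+\|x-v\|^2\le0\}$$

contains every $x\in C$ with $E(x,v)\ge0$. The set $K_v$ is closed and convex, and it is bounded because $E(v,\cdot)$ has a continuous affine minorant. If $x=\sum t_jv_j$ is a convex combination, then $0=E(x,x)\le\sum t_jE(x,v_j)$, so $x$ lies in some $K_{v_j}$. Fan's lemma gives $z\in\bigcap_vK_v$. Then $E(v,z)\le0$ for all $v$, and Lemma 2.1 applies. □

## 3. Main results

**Theorem 3.1** (Liu [8, Theorem 3.1]). *Let $F$ satisfy (A1)–(A4) and let $A:C\to H$ be $\alpha$-inverse-strongly monotone. For $1\le i\le N$, let $T_i:C\to C$ be an asymptotically $s_i$-strict pseudo-contraction whose sequence satisfies $\sum_m(k_{m,i}-1)<\infty$. Put $s=\max_is_i$ and suppose that*

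$$S=\Omega\cap\bigcap_{i=1}^N\operatorname{Fix}T_i\ne\emptyset.$$

*Suppose also that, for some $\epsilon>0$ and $0<a<b<2\alpha$,*

(B1) $s+\epsilon\le\alpha_n\le1-\epsilon$ *for all $n\ge0$;*

(B2) $a\le\lambda_n\le b$ *for all $n\ge0$.*

*Starting from any $x_0\in C$, define $x_n\in C$ for $n\ge1$ by*

$$\begin{cases}y_{n-1}=\alpha_{n-1}x_{n-1}+(1-\alpha_{n-1})T_{i(n)}^{h(n)}x_{n-1},\\[3pt] F(x_n,v)+\langle Ay_{n-1},v-x_n\rangle+\dfrac1{\lambda_{n-1}}\langle v-x_n,x_n-y_{n-1}\rangle\ge0,\quad\forall v\in C.\end{cases} \tag{3.1}$$

*Then there is $z\in S$ such that $x_n\rightharpoonup z$ and $P_Sx_n\to z$. If some $T_i$ is completely continuous or semi-compact, then $x_n\to z$.*

In [8] the lower bound in (B1) is printed as $k+\epsilon$. The statement there does not define $k$, and its proof uses $s$.

*Proof.* Lemma 2.3, with $\lambda=\lambda_{n-1}$ and $u=y_{n-1}-\lambda Ay_{n-1}$, shows that (3.1) determines $x_n$. Put

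$$G(x,v)=F(x,v)+\langle Ax,v-x\rangle.$$

By Lemmas 2.1 and 2.2(iii), $S$ is closed and convex, so $P_S$ is defined. Every $T_i$ satisfies (1.2), and hence (2.1), with $s$ and $k_m=\max_ik_{m,i}$. Moreover $\sum_m(k_m-1)<\infty$. Write

$$r_n=x_{n-1}-T_{i(n)}^{h(n)}x_{n-1},\qquad d_n=x_n-y_{n-1}.$$

*Step 1: a nonincreasing quantity.* Let $v\in C$ and $e=Ay_{n-1}-Av$. By (A2) and (3.1),

$$G(v,x_n)\le\langle e,v-x_n\rangle+\lambda_{n-1}^{-1}\langle v-x_n,d_n\rangle.$$

Since $v-x_n=(v-y_{n-1})-d_n$, the first term on the right is at most $-\alpha\|e\|^2+\|e\|\|d_n\|\le\|d_n\|^2/(4\alpha)$. Therefore

$$G(v,x_n)\le\frac{\|d_n\|^2}{4\alpha}+\frac{\langle v-x_n,d_n\rangle}{\lambda_{n-1}},\qquad\forall v\in C. \tag{3.2}$$

Let $p\in S$. Since $G(p,x_n)\ge0$, (3.2) gives $2\langle x_n-p,d_n\rangle\le\frac b{2\alpha}\|d_n\|^2$. Put $\delta=1-\frac b{2\alpha}>0$ and $t=1-\alpha_{n-1}$. We expand $\|y_{n-1}-p\|^2$ in two ways, using $y_{n-1}=x_n-d_n=x_{n-1}-tr_n$:

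$$\begin{aligned}\|x_n-p\|^2+\delta\|d_n\|^2&\le\|y_{n-1}-p\|^2\\&=\|x_{n-1}-p\|^2-2t\langle x_{n-1}-p,r_n\rangle+t^2\|r_n\|^2\\&\le k_{h(n)}^2\|x_{n-1}-p\|^2-t(1-s-t)\|r_n\|^2.\end{aligned} \tag{3.3}$$

The last line uses (2.1) for the pair $(x_{n-1},p)$ and $t\le1$. By (B1), $t(1-s-t)\ge\epsilon^2$.

Set $c_n=\prod_{j>n}k_{h(j)}^2$. Since $\sum_j(k_{h(j)}-1)=N\sum_m(k_m-1)<\infty$, these products are finite and $1\le c_n\to1$. Multiplying (3.3) by $c_n$ gives

$$c_n\|x_n-p\|^2+\delta\|d_n\|^2+\epsilon^2\|r_n\|^2\le c_{n-1}\|x_{n-1}-p\|^2.$$

So $c_n\|x_n-p\|^2$ is nonincreasing and converges. It follows that $\{x_n\}$ is bounded, that $d_n$, $r_n$ and hence $x_n-x_{n-1}$ tend to $0$, and that

$$\ell(p):=\lim_j\|x_j-p\|^2\ \text{ exists and }\ \ell(p)\le c_n\|x_n-p\|^2\qquad(p\in S,\ n\ge0). \tag{3.4}$$

*Step 2: all powers at once.* Fix $i$ and $m\ge0$. Write $T=T_i$ and take $L$ from Lemma 2.2(i). The iteration applies $T^{h(n)+m}$ to the point $x_j$, where $j=n+mN+i-i(n)-1$. Since $|j-n|\le(m+1)N$, Step 1 gives, as $n\to\infty$,

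$$\|x_n-T^{h(n)+m}x_n\|\le\|r_{j+1}\|+(1+L)\|x_n-x_j\|\to0. \tag{3.5}$$

Using this for a given $m\ge1$ and for $m=0$, we obtain

$$\|x_n-T^mx_n\|\le\|x_n-T^{h(n)+m}x_n\|+L\|T^{h(n)}x_n-x_n\|\to0. \tag{3.6}$$

*Step 3: convergence.* Let $z$ be the weak limit of any weakly convergent subsequence of $\{x_n\}$. Then $z\in C$, and $z$ is fixed by every $T_i$, by (3.6) and Lemma 2.2(ii). For each $v\in C$, the right side of (3.2) tends to $0$, so $G(v,z)\le0$ by weak lower semicontinuity. Lemma 2.1 now gives $z\in S$.

For $p\in S$, expanding $\|(x_n-z)+(z-p)\|^2$ along the subsequence gives $\ell(p)=\ell(z)+\|p-z\|^2$. For each $n$, apply this identity and (3.4) to $p=P_Sx_n$:

$$\ell(z)+\|P_Sx_n-z\|^2=\ell(P_Sx_n)\le c_n\|x_n-P_Sx_n\|^2\le c_n\|x_n-z\|^2\longrightarrow\ell(z). \tag{3.7}$$

Hence the whole sequence $\{P_Sx_n\}$ converges strongly to $z$. In particular, $z$ does not depend on the subsequence. Since $\{x_n\}$ is bounded, $x_n\rightharpoonup z$.

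Finally, let some $T_i$ be semi-compact or completely continuous. In the second case $\{T_ix_n\}$ has a strongly convergent subsequence. Since $x_n-T_ix_n\to0$ by (3.6), in both cases $\{x_n\}$ has a strongly convergent subsequence. Its limit must be $z$, so $\ell(z)=0$, that is, $x_n\to z$. □

**Remark 1.** The completion of the square behind (3.2) is familiar from forward–backward splitting; see, for example, Svaiter [11]. Step 2 condenses the index-shifting argument of [8, 10]. Proving $Tz=z$ by way of $T^mz\to z$ is the customary route to demiclosedness, as in [6]. The identity for $\ell$ is the Hilbert space identity behind Opial's argument [9]. Strong convergence of the projections of a quasi-Fejér sequence is known [4, Proposition 4.2], and for Fejér monotone sequences the limit is known to be the asymptotic center (see [1, Fact 3.3]). Line (3.7) is an asymptotic center argument of this kind, applied directly at a weak cluster point.

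The proof also yields the companion result for strict pseudo-contractions.

**Corollary 3.2** (cf. [8, Corollary 3.2]). *In Theorem 3.1, assume instead that each $T_i:C\to C$ is an $s_i$-strict pseudo-contraction, and replace $T_{i(n)}^{h(n)}$ by $T_{i(n)}$ in (3.1). Under the remaining hypotheses, the same conclusions hold.*

*Proof.* Now (2.1) holds for $m=1$ with $k_1=1$, and (2.2) for $m=1$ says directly that $Tz=z$. The proof of Lemma 2.2 therefore shows that $T_i$ is Lipschitz, that $\operatorname{Fix}T_i$ is closed and convex, and that (ii) needs its hypothesis only for $m=1$. Step 1 holds with $r_n=x_{n-1}-T_{i(n)}x_{n-1}$ and $c_n=1$. Estimate (3.5), with $m=0$ and $T_i$ in place of its power, gives $x_n-T_ix_n\to0$. Step 3 is unchanged. □

**Remark 2.** In [8] this corollary is deduced by setting $k_{m,i}=1$ in the theorem. That substitution alone does not suffice. The mapping $Tx=-2x$ on $\mathbb R$ is a $\frac13$-strict pseudo-contraction, but its powers have no common Lipschitz constant, so by Lemma 2.2(i) it is not an asymptotically strict pseudo-contraction.
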